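\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{A four-point proof of the satisficing ranking theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Huang} states a sample size at which sample average approximation puts random outcomes in the order of their satisficing measures with high probability. We give a short, self-contained proof. The minimum of a convex function of one variable is controlled by approximate values at four suitably chosen points, so the ranking is correct once eight sample means per item are accurate. The argument needs no covering net, Lipschitz condition, Lagrange multiplier or normal approximation. It proves the theorem under fewer assumptions and with a smaller sample size formula.

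\medskip\noindent
\emph{Keywords:} Satisficing measure; Optimized certainty equivalent; Sample average approximation; Convexity; Ranking
\end{abstract}

\section{Introduction}

A decision maker who faces several hazards must choose which to treat first, often from observations alone. The satisficing measures of \citet{BS} score each hazard by how well it meets a target. \citet{Huang} builds such a score from optimized certainty equivalents (OCE) and estimates it by sample average approximation (SAA). Theorem 4.6 of that paper, introduced there as the main theorem of risk ranking, says how many observations suffice to recover the true order. It is the subject of this paper. We do not treat the separate online results in Huang's Section 5.

Huang's argument adapts the large deviation analysis of \citet{WA}. It covers a two-dimensional parameter set by a net and controls two random Lipschitz constants. It then makes three estimates, for the feasible region, a Lagrangian solution and a replicated confidence bound. We know of no later proof of the ranking theorem.

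Estimation of a single risk value is well studied. For bounded losses, \citet{Brown} and \citet{BT} prove exponential deviation inequalities, the latter by empirical process methods. \citet{GPJ} consider smooth, strongly convex disutilities, and \citet{GPB} bound mean errors for unbounded losses. For conditional value-at-risk (CVaR), the score is essentially one minus the buffered probability of exceedance, whose estimation is analyzed by \citet{MSU}. We use none of these results.

The work closest in method is that of \citet{GJN}, who avoid nets in convex SAA by linearizing at a minimizer. Their bound needs sub-Gaussian subgradients and involves the radius of the domain. We use function values only. Testing a convex function at a few points, including a midpoint, is the idea of the center-point device of \citet{AFHKR}. The two steps of our Lemma \ref{four} are also classical: reflection turns an upper bound on a convex function into a lower bound, and a comparison of boundary and interior values confines a minimizer, as in \citet{HP}.

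Our contributions are the following.
\begin{enumerate}
\item We derive the ranking theorem from elementary convexity and Markov's inequality.
\item We keep only Huang's moment and gap assumptions. This matters because the Lipschitz assumption, as printed, can never hold.
\item We give an explicit range for the parameter $\epsilon$ whose existence the theorem asserts, and show that it must depend on the tails of the losses.
\end{enumerate}
Section 2 fixes notation, Section 3 describes the model, Section 4 states the results, and Section 5 concludes. The whole proof consists of Lemmas \ref{trivial}, \ref{margin} and \ref{four} and Appendix I, with the constants of Section 4.2.

\section{Preliminaries}

\subsection{Risk measure}

Let $\phi:\R\to[0,\infty]$ be closed and convex, with $\phi(1)=0$ and domain in $[0,\infty)$. Its conjugate $\phi^*(x)=\sup_{t\ge0}\{tx-\phi(t)\}$ is assumed finite. Directly from this formula,
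\[
\phi^*\text{ is convex and nondecreasing},\qquad \phi^*(0)=0,\qquad \phi^*(x)\ge x.
\]
Let $X$ be a loss such that $\phi^*(X-\eta)$ is integrable for all $\eta\in\R$. For a \emph{level} $\alpha\in(0,1]$, put
\[
G(\alpha,\eta,x)=\eta+\frac{\phi^*(x-\eta)}{\alpha},\qquad
f_\alpha(\eta)=\E\,G(\alpha,\eta,X),\qquad
\rho(\alpha)=\inf_{\eta\in\R}f_\alpha(\eta).
\]
Each $f_\alpha$ is finite and convex, hence continuous. The risk $\rho(\alpha)$ has the OCE form of \citet{BTe}. For $\phi^*(x)=x_+$ it is CVaR \citep{RU}.

\subsection{Target-based measure}

Given a target $\tau$, call $\alpha$ \emph{feasible} if $\rho(\alpha)\le\tau$. Huang's Problem (4) maximizes $1-\alpha$ over feasible levels. Its value, the satisficing measure, is $1-\alpha^*$, where
\begin{equation}\label{index}
\alpha^*=\inf\bigl(\{\alpha\in(0,1):\rho(\alpha)\le\tau\}\cup\{1\}\bigr).
\end{equation}
An infeasible problem thus receives the value $0$.

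\section{Model}

An \emph{item} is a pair $(X,\tau)$. Call it \emph{trivial} if $\phi^*$ takes a negative value or $X\le\tau$ almost surely, and \emph{regular} otherwise.

\begin{lem}\label{trivial}
A trivial item has $\alpha^*=0$.
\end{lem}
\begin{proof}
If $\inf\phi^*<0$, monotone convergence gives an $\eta$ with $\E\,\phi^*(X-\eta)<0$. Then $f_\alpha(\eta)\to-\infty$ as $\alpha\downarrow0$. If $X\le\tau$ almost surely, then $f_\alpha(\tau)\le\tau$ for all $\alpha$.
\end{proof}

For a regular item, $\phi^*(x)\ge x_+$ and $\kappa:=\E(X-\tau)_+>0$. Levels away from $\alpha^*$ then meet or miss the target by a definite margin.

\begin{lem}\label{margin}
For a regular item and $0<\alpha<1$, the function $f_\alpha$ has bounded sublevel sets. Moreover,
\[
\rho(\alpha)\le\tau-\kappa(\alpha-\alpha^*)\ \text{ if }\alpha>\alpha^*,\qquad
\rho(\alpha)\ge\tau+\kappa(\alpha^*-\alpha)\ \text{ if }\alpha<\alpha^*.
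\]
\end{lem}
\begin{proof}
Choose $x_0$ with $p=\P\{X\ge x_0\}>\alpha$. Then $f_\alpha(\eta)\ge\eta+(p/\alpha)(x_0-\eta)_+$, which tends to infinity as $|\eta|\to\infty$.

For $\eta\le\tau$ and $0<a<b\le1$,
\begin{equation}\label{slope}
f_a(\eta)-f_b(\eta)=\Bigl(\frac1a-\frac1b\Bigr)\E\,\phi^*(X-\eta)\ge\kappa(b-a).
\end{equation}
If $\alpha>\alpha^*$, take a feasible $a<\alpha$. A minimizer $\eta$ of $f_a$ has $\eta\le f_a(\eta)\le\tau$, so \eqref{slope} gives $\rho(\alpha)\le\tau-\kappa(\alpha-a)$. Let $a$ tend to $\alpha^*$.

If $\alpha<b<\alpha^*$, then $f_b>\tau$ everywhere. By \eqref{slope}, $f_\alpha(\eta)\ge\tau+\kappa(b-\alpha)$ for $\eta\le\tau$. This also holds for $\eta>\tau$, where $f_\alpha(\eta)\ge\E\max\{X,\eta\}\ge\tau+\kappa$. Let $b$ tend to $\alpha^*$.
\end{proof}

\section{Batch learning}

\subsection{Algorithm}

From independent copies $d_1,\dots,d_N$ of $X$, SAA forms
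\[
\hat f_\alpha(\eta)=\frac1N\sum_{n=1}^N G(\alpha,\eta,d_n),\qquad
\hat\rho(\alpha)=\inf_{\eta\in\R}\hat f_\alpha(\eta),
\]
and defines $\hat\alpha$ by \eqref{index} with $\hat\rho$ in place of $\rho$. There are $I\ge2$ items $(X_i,\tau_i)$, sampled independently of one another. The SAA ranking is \emph{correct} if $\hat\alpha_i<\hat\alpha_j$ whenever $\alpha_i^*<\alpha_j^*$.

\subsection{Main results}

\begin{assumption}\label{ass}
(i) For all $i$, $\alpha$ and $\eta$, the moment generating function of $G(\alpha,\eta,X_i)$ is finite near zero.

(ii) There is $c>0$ with $|\alpha_i^*-\alpha_j^*|\ge c$ for all $i\ne j$.
\end{assumption}

These are Huang's Assumptions 4.1(C3) and 4.4(i), and we drop the others. One of those, (C1), requires $G$ to be Lipschitz in $\alpha\in(0,1]$, although $G(\alpha,\eta,x)\to\infty$ as $\alpha\downarrow0$ whenever $\eta<x$. Assumption \ref{ass} has no such defect. It holds, for instance, for any bounded losses with distinct satisficing measures.

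The next lemma replaces the covering argument.

\begin{lem}[Four points]\label{four}
Let $f$ be a continuous convex function with bounded sublevel sets on a closed interval $J\subseteq\R$, and let $r>0$. Write
\[
\mu=\min f=f(\eta_0),\qquad [a,b]=\{f\le\mu+2r\},\qquad m=(a+b)/2.
\]
If $g:J\to\R$ is convex and $|g-f|\le r$ at $\eta_0,a,m,b$, then $\mu-5r\le\inf g\le\mu+r$.
\end{lem}
\begin{proof}
The upper bound follows from $g(\eta_0)\le\mu+r$. We have $g\le\mu+3r$ at $a$ and $b$, hence on $[a,b]$. For $x\in[a,b]$, therefore,
\[
g(x)\ge2g(m)-g(a+b-x)\ge2(\mu-r)-(\mu+3r)=\mu-5r.
\]
If $x\in J$ and $x>b$, then $f(b)=\mu+2r$ by continuity. So $\eta_0<b$ and $g(\eta_0)\le\mu+r\le g(b)$, and convexity gives $g(x)\ge g(b)$. The case $x<a$ is symmetric.
\end{proof}

We now fix the constants, none of which depends on the sample or its size. Choose $0<w<c/2$. The \emph{test levels} of a regular item are those of $\alpha^*\pm w$ that lie in $(0,1)$. Let $\Delta$ be the least value of $|\rho(\alpha)-\tau|$ over the regular items and their test levels. By Lemma \ref{margin},
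\[
\Delta\ge w\min_{i\text{ regular}}\E(X_i-\tau_i)_+>0.
\]
At each test level, take the four points of Lemma \ref{four} for $f=f_\alpha$, $J=\R$ and $r=\Delta/6$. This gives at most eight \emph{test pairs} $(\alpha,\eta)$ per item. Let $s^2>0$ bound the variances of the corresponding variables $W=G(\alpha,\eta,X)-f_\alpha(\eta)$. Since $\log\E e^{tW}=\frac12t^2\operatorname{Var}W+o(t^2)$, there is $\lambda>0$ such that all of them satisfy
\begin{equation}\label{mgf}
\E e^{tW}\le e^{s^2t^2}\qquad(|t|\le\lambda).
\end{equation}
If every $|W|\le B$, then $\lambda=1/B$ works, because $e^x\le1+x+x^2$ on $[-1,1]$. Put
\[
u=\min\{\Delta/6,\;2s^2\lambda\}.
\]

\begin{thm}\label{main}
Suppose Assumption \ref{ass} holds. Let $\sigma>0$, let $0<\epsilon\le\min\{c,u\sigma/s\}$, and let $\beta,\gamma,\delta\in(0,1)$.

(i) For every item and every $N\ge1$,
\[
\P\{|\hat\alpha_i-\alpha_i^*|>w\}\le16\exp\bigl(-Nu^2/(4s^2)\bigr).
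\]

(ii) The SAA ranking is correct with probability at least $(1-\beta^2)^I$ whenever
\begin{equation}\label{ours}
N\ge\frac{8\sigma^2}{\epsilon^2}\log\frac4\beta.
\end{equation}

(iii) Write $n(y,v)=\frac{8\sigma^2}{y^2}\log\bigl[\frac2\beta\bigl(2+\frac{D_E}{v^2}\bigr)\bigr]$. The SAA ranking is correct with probability at least $[(1-\beta)(1-\gamma)(1-\delta)]^I$ whenever
\begin{equation}\label{his}
N\ge\max\Bigl\{n(\epsilon,v_1),\ n\Bigl(\frac{\epsilon-C\epsilon_0}{C},v_2\Bigr)\Bigr\}
+M_l\,n\Bigl(\frac{c-\epsilon-z_{\gamma/2}M^2/4}{C},v_3\Bigr).
\end{equation}
Here $D_E,M_l\ge0$, and the other constants may take any values for which \eqref{his} is defined.
\end{thm}
\begin{proof}
See Appendix I.
\end{proof}

Part (iii) is Theorem 4.6 of \citet{Huang}, which asserts this conclusion for some $\epsilon\in(0,c]$. There $\sigma^2$ is a variance bound, $D_E$ is the length of an interval $E$ to which $\eta$ is restricted, and the $v_j$ are mesh widths. The constants $C,\epsilon_0,M,M_l,z_{\gamma/2}$ come from a validation procedure. Since we allow every $\sigma>0$, the result does not depend on how the variance bound is restricted to keep it finite near $\alpha=0$.

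Two variants of the procedure are also covered.

\emph{Dependent items.} If the samples of different items are dependent, divide $\epsilon$ by $\sqrt{1+\log I}$. Since $(1+\log I)\log(4/\beta)\ge\log(4I/\beta)$, each probability in (i) is then at most $\beta^2/I^2$ under \eqref{ours}. A union bound gives (ii) and (iii).

\emph{Tightened targets.} Huang also solves the sample problem with a target $\tilde\tau\in[\tau-\epsilon_0,\tau]$, obtaining a level $\tilde\alpha\ge\hat\alpha$ with multiplier $0\le\tilde\pi\le C$. The multiplier inequality $\tilde\alpha\le\alpha+\tilde\pi(\hat\rho(\alpha)-\tilde\tau)$, applied at levels with $\hat\rho(\alpha)\le\tau$, gives $\tilde\alpha\le\hat\alpha+C\epsilon_0$. Suppose $C\epsilon_0<c$, as Huang's argument also requires, and choose $2w<c-C\epsilon_0$. Then the $\tilde\alpha_i$ are correctly ordered whenever all $|\hat\alpha_i-\alpha_i^*|\le w$, so (ii) and (iii) hold for them too.

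\subsection{Size of the constants}

A small $\epsilon$ makes \eqref{his} demanding, so its size matters in applications. This subsection shows that the short proof does not rely on an artificially small $\epsilon$. It is not needed for Theorem \ref{main}.

Suppose that restricting $\eta$ to $E$ changes neither $\rho$ nor $\hat\rho$, which is how $E$ is used in Huang's argument. We may then apply Lemma \ref{four} with $J=E$. The test points lie in $E$, so Huang's variance bound $\sigma^2$ can serve as $s^2$, and we may take
\[
\epsilon=\min\{c,\;\Delta/6,\;2\sigma^2\lambda\}.
\]
A multiplier bound measures sensitivity to the target. If each $\alpha_i^*$ is a $C$-Lipschitz function of its target, then $\Delta\ge w/C$, because moving the target just past $\rho(\alpha^*\pm w)$ moves $\alpha^*$ by at least $w$. Thus $\sigma^2/\Delta^2\le\sigma^2C^2/w^2$, which has the form of the second term in \eqref{his}. More test points remove the factor $6$.

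\begin{prop}\label{fine}
One can choose at most $22$ points per test level so that, with $s$ and $\lambda$ defined for these points,
\[
\P\{|\hat\alpha_i-\alpha_i^*|>w\}\le88\exp\bigl(-N\epsilon^2/(8s^2)\bigr)
\qquad\text{for }0<\epsilon\le\min\{\Delta,2s^2\lambda\}.
\]
\end{prop}
\begin{proof}
See Appendix II.
\end{proof}

The dependence on the tails, expressed by $\lambda$, cannot be removed.

\begin{example}
Take CVaR, targets $0$ and $N\ge10$. Let $X_1$ equal $-1,1,N$ with probabilities $\frac78-N^{-2},\frac18,N^{-2}$. Let $X_2$ equal $-1,1$ with probabilities $\frac58,\frac38$. For any law on these points, $f_\alpha$ is minimized at an atom and is positive at positive atoms. Hence $\alpha^*=\min\{1,\E(X+1)\}$, which gives $\alpha_1^*\in[0.25,0.36]$ and $\alpha_2^*=0.75$. For all $N$ we may take $c=0.3$ and $w=0.1$. Then $\Delta\ge1/80$, and $s=10$ is admissible because $\operatorname{Var}X_i\le2$ and the test levels are at least $0.15$.

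With probability $1-(1-N^{-2})^N\ge1/(2N)$, the sample of $X_1$ contains the value $N$. Then $\hat\alpha_1=1$ and the ranking is wrong. So no failure bound $e^{-\theta N}$ holds with $\theta>0$ depending only on $c$, $s$ and a lower bound for $\Delta$, even with a prefactor polynomial in the diameter of the support.
\end{example}

\section{Conclusion}

Monotonicity reduces the estimation of a satisficing measure to two levels, and convexity reduces each level to four points. This proves Huang's ranking theorem from the moment and gap assumptions alone. The covering term and the validation samples drop out of the sample size. As in the original statement, $\epsilon$ depends on the underlying distributions, and we have not addressed how to choose it from data.

\section*{Appendix I}

\textsc{Proof of Theorem \ref{main}}: (i) For a trivial item, Lemma \ref{trivial} applied to the true and empirical laws gives $\hat\alpha=\alpha^*=0$ almost surely.

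Consider a regular item. At a test pair, $\hat f_\alpha(\eta)-f_\alpha(\eta)$ is the mean of $N$ independent copies of $W$. Markov's inequality and \eqref{mgf}, with $t=u/(2s^2)\le\lambda$, give
\[
\P\{|\hat f_\alpha(\eta)-f_\alpha(\eta)|>u\}\le2e^{-Ntu+Ns^2t^2}=2e^{-Nu^2/(4s^2)}.
\]
So, outside an event of probability at most $16e^{-Nu^2/(4s^2)}$, the error is at most $u\le\Delta/6$ at every test pair. Lemma \ref{four} with $g=\hat f_\alpha$ then gives $|\hat\rho(\alpha)-\rho(\alpha)|\le5\Delta/6$ at each test level. Thus $\hat\rho(\alpha)$ lies strictly on the same side of $\tau$ as $\rho(\alpha)$, and Lemma \ref{margin} identifies that side.

If $\alpha^*+w<1$, we obtain $\hat\rho(\alpha^*+w)<\tau$, so $\hat\alpha\le\alpha^*+w$. If $\alpha^*-w>0$, we obtain $\hat\rho(\alpha^*-w)>\tau$. Since $\phi^*\ge0$ makes $\hat\rho$ nonincreasing, this gives $\hat\alpha\ge\alpha^*-w$. In the remaining cases the same inequalities follow from $0\le\hat\alpha\le1$.

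(ii) Since $\epsilon/\sigma\le u/s$, condition \eqref{ours} makes the bound in (i) at most $16(\beta/4)^2=\beta^2$. By independence, all $I$ errors are at most $w$ with probability at least $(1-\beta^2)^I$. The ranking is then correct because $2w<c$.

(iii) Every term in \eqref{his} is nonnegative, and $n(\epsilon,v_1)\ge8\sigma^2\epsilon^{-2}\log(4/\beta)$. So \eqref{his} implies \eqref{ours}. Finally, $1-\beta^2\ge(1-\beta)(1-\gamma)(1-\delta)$. \qed

\section*{Appendix II}

\textsc{Proof of Proposition \ref{fine}}: In Lemma \ref{four}, assume instead that $|g-f|\le r$ at $\eta_0$ and at the $21$ points dividing $[a,b]$ into $20$ equal parts. We claim that $|\inf g-\mu|\le1.4r$. Only the lower bound on $[a,b]$ needs a new argument, and we may assume $a<b$. For $x\in[a,m]$, let $y$ be the first division point with $y\ge x$. Then $y-x\le(b-y)/10$ and $g(b)-g(y)\le4r$, so convexity gives
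\[
g(x)\ge g(y)-\frac{y-x}{b-y}\bigl(g(b)-g(y)\bigr)\ge\mu-1.4r.
\]
The other half of the interval is symmetric.

Take $r=\Delta/\sqrt2$, so that $1.4r<\Delta$. Repeat the proof of Theorem \ref{main}(i) with $u=\epsilon/\sqrt2\le\min\{r,2s^2\lambda\}$. There are at most $44$ test pairs per item, and each fails with probability at most $2e^{-N\epsilon^2/(8s^2)}$. \qed

\end{document}
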